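# Minimum Coherence of Overcomplete Matrices via Reverse Plank Theorems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The coherence $\mu(A)$ of a matrix $A$ is the largest norm of the pseudo-inverse of a basis chosen from its normalized columns. It controls the guarantees of Natarajan and of Civril and Magdon-Ismail for greedy column selection. We ask how small it can be when $A$ has rank $r$ and $n$ pairwise non-parallel columns. The answer depends on the field:

$$\mu(A)\ \ge\ \sqrt{n/r}\quad\text{over }\mathbb C,\qquad\qquad \mu(A)\ \ge\ \sqrt{2/\pi}\;\,n/r\quad\text{over }\mathbb R .$$

Both bounds have the optimal order for all $n\ge r\ge2$. For even $r$ and $n/r\to\infty$, they are optimal up to factors of about $1.05$ and $1.13$. They improve the bounds implied by the best known column number theorems by factors of order $\sqrt r$ and $r$.

The proofs rest on two sharp geometric inequalities. The first reverses Ball's complex plank theorem: if non-parallel planks in $\mathbb C^r$ have half-widths $t_i$ with $\sum t_i^2\ge1$, then some unit vector lies in $r$ planks with independent normals. The second is a real inequality in the mean, whose extremal configurations for equal widths are exactly the root systems of finite reflection groups. We also obtain column bounds of optimal order for the condition measure $\bar\chi$ of linear programming.

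## 1. Introduction

Column selection is most useful when a matrix has many more columns than its rank. Civril and Magdon-Ismail [1], extending an analysis of Natarajan [2], showed that a greedy algorithm fits a target $Y$ to accuracy $\epsilon$ with

$$O\big(\mathrm{Opt}(\epsilon/2)\,\mu^2(A)\ln(\|Y\|_F/\epsilon)\big)\tag{1}$$

columns of $A$, where $\mathrm{Opt}(\epsilon/2)$ is the fewest columns that achieve accuracy $\epsilon/2$. Their bound for low-rank reconstruction inherits the factor $\mu^2(A)$. In contrast with the guarantees for rank revealing QR factorizations, these bounds do not contain the number of columns $n$.

It is natural to ask whether $n$ is hidden inside $\mu(A)$. The definition of $\mu(A)$ ignores linearly dependent sets of columns, so a matrix might keep its coherence small by making every near dependence exact. We determine how much redundancy can be accommodated in this way.

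### 1.1. Our Contributions

Call a matrix *simple* if its columns are non-zero and pairwise non-parallel. Deleting a repeated direction does not change $\mu(A)$, so nothing is lost by considering only simple matrices.

**Theorem 1.1.** *Let $A$ be a simple real or complex matrix of rank $r$ with $n$ columns.*

1. *$\mu(A)\ge\sqrt{n/r}$, with equality if and only if the columns are orthogonal.*
2. *If $A$ is real, then $\mu(A)\ge\sqrt{2/\pi}\;n/r$.*
3. *For all $n\ge r\ge2$, there are such complex matrices with $\mu(A)\le\sqrt{8n/r}$ and such real matrices with $\mu(A)\le\sqrt8\,n/r$. For even $r$ and $n/r\to\infty$, parts 1 and 2 are attained up to factors $(2\sqrt3/\pi)^{1/2}+o(1)$ and $2/\sqrt\pi+o(1)$, respectively.*

The greedy algorithm never selects more than $r$ columns. By Theorem 1.1, the factor $\mu^2(A)$ in (1) is already at least $r$ for *every* simple real matrix with $n\ge\sqrt{\pi/2}\,r^{3/2}$. Over the complex numbers, the threshold has order $r^2$.

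We obtain the theorem from a more general problem in which each column carries a plank of its own width. Over $\mathbb C$, this problem has a sharp answer that does not depend on the dimension (Theorem 2.1). The freedom to vary the widths is what makes an induction on the rank possible. Over $\mathbb R$, an averaged version has a sharp answer which characterizes root systems (Theorem 2.4).

### 1.2. Comparison to Related Work

The closest bounds we know concern the *circuit imbalance* $\kappa$, the largest ratio of two coefficients in a minimal linear dependence among the columns. Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [3] proved $n=O(r^4\kappa)$ for simple real matrices and $n=O(r^4\kappa^2)$ for complex ones. Kroeker and Lund [4] improved these to $O(r^2\kappa)$ and $O(r^2\kappa^2)$.

Since $\kappa\le\mu$ for unit columns, their results give $\mu=\Omega(n/r^2)$ over $\mathbb R$ and $\mu=\Omega(\sqrt n/r)$ over $\mathbb C$. These estimates show no growth when $n\le r^2$. That limitation is inherent in $\kappa$, because the $\binom{r+1}{2}$ vectors $e_i-e_j$ have $\kappa=1$. The same papers bound $n$ in terms of the Dikin–Stewart–Todd measure $\bar\chi\ge\kappa$, for which Corollary 3.2 gives the optimal order.

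Ball's complex plank theorem [5] says that for unit vectors $a_i$ and numbers $t_i\ge 0$ with $\sum t_i^2=1$, some unit vector $v$ satisfies $|a_i^*v|\ge t_i$ for all $i$. Theorem 2.1 shows that if the $a_i$ span and are non-parallel, then at the same threshold another unit vector satisfies $|a_i^*v|\le t_i$ on an entire basis.

Several ideas in the proofs have precedents. Contracting one column and accounting for the effect plane by plane is the scheme of [3, 4]. Those papers count the surviving directions, whereas we track areas, which on average suffer no loss when directions merge. In the real case, we bound the boundary mass of a cone through a deep interior direction and sum over a fan, as Dadush and Hähnle [6] do in analyzing the shadow simplex method. The relation between worst bases and sign patterns is developed in [7].

The last step of our real equality analysis is Winter's observation [8] that inscribed zonotopes with equal edges come from reflection groups. Root systems are also the extremal configurations of a different inequality, the strong polarization inequality [9].

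### 1.3. Notation and Preliminaries

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A star denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. We identify the column space of $A$ isometrically with $\mathbb F^r$. The columns of $A$ are $A^{(1)},\dots,A^{(n)}$, and $\mathbf A$ is the matrix with the normalized columns $a_i=A^{(i)}/\|A^{(i)}\|$.

A *basis* is a set $B$ of $r$ indices whose columns are independent. The coherence of [1, Definition 2.1] is

$$\mu(A)=\max_{B}\|\mathbf A_B^{-1}\| .$$

A *plane* is a subspace $L$ spanned by two of the $a_i$, and $I_L=\{i:a_i\in L\}$. In a simple matrix, any two distinct indices belong to exactly one set $I_L$.

The set $\{\pm a_i\}\subset\mathbb R^r$ is a *root system* if every reflection $x\mapsto x-2(a_i^Tx)a_i$ preserves it. No integrality condition is imposed.

## 2. The Reverse Plank Problem

Let $a_1,\dots,a_n$ be pairwise non-parallel unit vectors spanning $\mathbb F^r$, and let $t_1,\dots,t_n>0$. The $i$th *plank* is

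$$P_i=\{v\in\mathbb F^r:|a_i^*v|\le t_i\}.$$

Say that $v$ is *pinned* if it lies in $\bigcap_{i\in B}P_i$ for some basis $B$. The pinned points form a compact set, and the problem is to show that this set is large. Its radius and support function are

$$\rho=\max_{v\text{ pinned}}\|v\|,\qquad N(x)=\max_{v\text{ pinned}}\operatorname{Re}x^*v=\max_B\sum_{i\in B}t_i\,|(\mathbf A_B^{-1}x)_i| .\tag{2}$$

The last equality holds because $x=\sum_{i\in B}y_ia_i$ gives $x^*v=\sum_{i\in B}\bar y_i\,a_i^*v$, and the numbers $a_i^*v$, $i\in B$, can be prescribed freely.

### 2.1. The Complex Case

**Theorem 2.1.** *If $\mathbb F=\mathbb C$, then*

$$\rho^2\ \ge\ \sum_{i=1}^nt_i^2 ,$$

*with equality if and only if the $a_i$ are pairwise orthogonal.*

The proof restricts attention to a slice $a_i^*v=t_i$. On this slice, the planks whose normals lie in a common plane with $a_i$ become parallel. We merge them into one plank, whose cross-section is a union of discs. The first lemma lets us replace such a cross-section by a centered disc of the same area.

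**Lemma 2.2.** *Let $b_1,\dots,b_d$ be a basis of $\mathbb C^d$, and let $K_1,\dots,K_d\subset\mathbb C$ be compact sets of areas $\pi s_1^2,\dots,\pi s_d^2$, where $s_l>0$. If $|b_l^*u|\le s_l$ for all $l$, then there is a vector $u'$ with $b_l^*u'\in K_l$ for all $l$ and $\|u'\|\ge\|u\|$.*

*Proof.* Let $h_l(y)=\max_{\zeta\in K_l}\operatorname{Re}\bar y\zeta$, and let $\omega$ be uniform on the unit circle. By Cauchy's perimeter formula and the isoperimetric inequality,

$$\mathbb E\,h_l(\omega y)=\frac{\operatorname{perimeter}(\operatorname{conv}K_l)}{2\pi}\,|y|\ \ge\ s_l|y| .$$

Write $u=\sum_ly_lb_l$. Then

$$\|u\|^2=\sum_l\bar y_l\,b_l^*u\ \le\ \sum_ls_l|y_l|\ \le\ \mathbb E\sum_lh_l(\omega y_l).$$

Fix $\omega$ with $\sum_lh_l(\omega y_l)\ge\|u\|^2$. Choose $\zeta_l\in K_l$ attaining $h_l(\omega y_l)$, and define $u'$ by $b_l^*u'=\zeta_l$. Then

$$\|u\|\,\|u'\|\ \ge\ \operatorname{Re}\,(\omega u)^*u'=\sum_lh_l(\omega y_l)\ \ge\ \|u\|^2 .\qquad\blacksquare$$

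We now define the merged cross-sections. For a plane $L$ and $i\in I_L$, fix a unit vector $b_{L,i}\in L$ orthogonal to $a_i$, and put

$$K_{L,i}=\{\tau\in\mathbb C:\ t_ia_i+\tau b_{L,i}\in P_j\ \text{ for some }j\in I_L\setminus\{i\}\}.$$

For each such $j$ we have $a_j^*b_{L,i}\ne0$, since $a_j$ is not parallel to $a_i$. Thus $K_{L,i}$ is a finite union of closed discs, and the disc contributed by $j$ has

$$\text{center }\ -t_i\,\frac{a_j^*a_i}{a_j^*b_{L,i}}\qquad\text{and radius }\ \frac{t_j}{|a_j^*b_{L,i}|}.\tag{3}$$

Define $s_{L,i}>0$ by $\operatorname{area}(K_{L,i})=\pi s_{L,i}^2$. The discs may overlap, so for a particular $i$ the number $s_{L,i}^2$ can be much smaller than $\sum_{j\in I_L\setminus\{i\}}t_j^2$. The next lemma shows that there is no loss on average when $i$ is weighted by $t_i^2$.

**Lemma 2.3.** *For every plane $L$,*

$$\sum_{i\in I_L}t_i^2s_{L,i}^2\ \ge\ \sum_{i\in I_L}t_i^2\sum_{j\in I_L\setminus\{i\}}t_j^2 .\tag{4}$$

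*If equality holds, then $L$ contains exactly two of the $a_i$, and they are orthogonal.*

*Proof.* We omit the subscript $L$, and all indices range over $I_L$. Let $g$ be a standard complex Gaussian vector in $L$. The events

$$E_i=\big\{\,|a_i^*g|/t_i<|a_j^*g|/t_j\ \text{ for all }j\ne i\,\big\}$$

are disjoint. Fix $i$, write $g=\xi a_i+\eta b_i$, and set $\tau=t_i\eta/\xi$. Then $t_ig/\xi=t_ia_i+\tau b_i$. Hence, almost surely, $E_i$ occurs exactly when $\tau\notin K_i$.

The variables $|\xi|^2$ and $|\eta|^2$ are independent exponentials with the same mean. Therefore $\Pr(|\tau|>s)=t_i^2/(t_i^2+s^2)$, and $\tau$ has the density

$$\frac{t_i^2}{\pi(t_i^2+|\tau|^2)^2}.$$

This density is strictly decreasing in $|\tau|$. Among all sets of area $\pi s_i^2$, the centered disc thus has the largest probability, and it is the only maximizer up to null sets. It follows that

$$1\ \ge\ \sum_i\Pr(E_i)\ \ge\ \sum_i\frac{t_i^2}{t_i^2+s_i^2}.\tag{5}$$

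By the Cauchy–Schwarz inequality and (5),

$$\Big(\sum_it_i^2\Big)^2\le\Big(\sum_i\frac{t_i^2}{t_i^2+s_i^2}\Big)\Big(\sum_it_i^2(t_i^2+s_i^2)\Big)\le\sum_it_i^4+\sum_it_i^2s_i^2 ,$$

which is (4).

Equality in (4) forces equality in (5). Each $K_i$ then agrees with a centered closed disc $D_i$ up to a null set. Both sets are closures of their interiors, so $K_i=D_i$. A disc properly contained in $D_i$ meets its boundary in at most one point. Consequently $D_i$ is itself one of the discs (3), say the one contributed by $j(i)$.

This gives $a_{j(i)}\perp a_i$ and $s_i=t_{j(i)}$. If $I_L$ had three or more elements, the left side of (4) would be strictly smaller than the right side, a contradiction. ∎

**Proof of Theorem 2.1:** We use induction on $r$. If $r=1$, then $n=1$ and $\rho=t_1$.

Let $r\ge2$ and fix $i$. As $L$ ranges over the planes containing $a_i$, the vectors $b_{L,i}$ are pairwise non-parallel and span $a_i^\perp$. Apply the induction hypothesis to these vectors, with half-widths $s_{L,i}$. We obtain $u\in a_i^\perp$ and planes $L_1,\dots,L_{r-1}$ such that the vectors $b_l=b_{L_l,i}$ form a basis of $a_i^\perp$, and

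$$|b_l^*u|\le s_{L_l,i}\ \text{ for all }l,\qquad\|u\|^2\ge\sum_{L\ni a_i}s_{L,i}^2 .$$

Lemma 2.2 gives $u'\in a_i^\perp$ with $\|u'\|\ge\|u\|$ and $b_l^*u'\in K_{L_l,i}$ for all $l$. Put $v=t_ia_i+u'$, so that $v\in P_i$.

The orthogonal projection of $v$ onto $L_l$ is $t_ia_i+(b_l^*u')b_l$. By the definition of $K_{L_l,i}$, there is an index $j_l\in I_{L_l}\setminus\{i\}$ with $v\in P_{j_l}$. The span of $a_i,a_{j_1},\dots,a_{j_{r-1}}$ contains every $L_l$, so it is $\mathbb C^r$. Thus $v$ is pinned, and

$$\rho^2\ \ge\ t_i^2+\sum_{L\ni a_i}s_{L,i}^2 .\tag{6}$$

Multiply (6) by $t_i^2$ and sum over $i$. Every ordered pair of distinct indices lies in exactly one plane, so Lemma 2.3 yields

$$\rho^2\sum_it_i^2\ \ge\ \sum_it_i^4+\sum_L\sum_{i\in I_L}t_i^2s_{L,i}^2\ \ge\ \sum_it_i^4+\sum_{i\ne j}t_i^2t_j^2=\Big(\sum_it_i^2\Big)^2 .$$

This proves the inequality. Equality requires equality in (4) for every plane, so the $a_i$ are pairwise orthogonal. Conversely, an orthonormal basis has $\rho^2=\sum_i t_i^2$. ∎

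### 2.2. The Real Case

Real hyperplanes disconnect the space, and this leads to a bound that is linear in the widths.

**Theorem 2.4.** *Let $\mathbb F=\mathbb R$, and let $g$ be a standard Gaussian vector in $\mathbb R^r$. Then*

$$\rho\sqrt r\ \ge\ \mathbb E\,N(g)\ \ge\ \sqrt{2/\pi}\,\sum_{i=1}^nt_i .\tag{7}$$

*In particular, taking all $t_i=1$,*

$$\mathbb E\max_B\|\mathbf A_B^{-1}g\|_1\ \ge\ \sqrt{2/\pi}\;n .\tag{8}$$

*Equality holds in (8) if and only if $\{\pm a_i\}$ is a root system.*

The hyperplanes $H_i=a_i^\perp$ cut $\mathbb R^r$ into open cones, called *chambers*. For a chamber $\Omega$, let $\varepsilon_i(\Omega)$ be the sign of $a_i^Tx$ on $\Omega$. Let $\varphi$ be the density of $g$, and let $f_i(\Omega)$ be the $(r-1)$-dimensional integral of $\varphi$ over $\overline\Omega\cap H_i$.

**Lemma 2.5.** *For every chamber $\Omega$ and every index $j$,*

$$\int_\Omega x\,\varphi(x)\,dx=\sum_if_i(\Omega)\,\varepsilon_i(\Omega)\,a_i,\qquad\sum_{\Omega'} f_j(\Omega')=\sqrt{2/\pi}.$$

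*Proof.* We have $x\varphi=-\nabla\varphi$. The hyperplanes are distinct, so each facet of $\Omega$ lies in exactly one $H_i$, and its outer normal is $-\varepsilon_i(\Omega)a_i$. The divergence theorem gives the first identity.

Almost every point of $H_j$ borders exactly two chambers, and $\int_{H_j}\varphi=1/\sqrt{2\pi}$. This gives the second. ∎

We need the following standard facts about a root system [10, Chapter 1]. Each chamber $\Omega$ determines the *positive roots* $\varepsilon_i(\Omega)a_i$. Among them is a basis of *simple roots*, whose pairwise inner products are non-positive. Every positive root is a non-negative combination of the simple roots. The reflection in a simple root permutes the other positive roots. Finally, any two bases of simple roots are congruent.

**Lemma 2.6.** *If $\{\pm a_i\}$ is a root system, then $\|\mathbf A_B^{-1}x\|_1\le\sum_{i=1}^n|a_i^Tx|$ for every basis $B$ and every $x$.*

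*Proof.* Write $x=\sum_{i\in B}y_ia_i$. Since these columns are independent, some chamber has signs with $\varepsilon_iy_i\ge0$ for all $i\in B$. Let $u=\sum_{i=1}^n\varepsilon_ia_i$.

The reflection in a simple root $\alpha$ sends $u$ to $u-2\alpha$, so $\alpha^Tu=1$. A positive root $\beta=\sum c_\alpha\alpha$ therefore satisfies $\beta^Tu=\sum c_\alpha\ge\|\beta\|=1$. Hence

$$\|y\|_1\le\sum_{i\in B}|y_i|\,\varepsilon_ia_i^Tu=x^Tu\le\sum_{i=1}^n|a_i^Tx| .\qquad\blacksquare$$

**Proof of Theorem 2.4:** The first inequality in (7) follows from $N(g)\le\rho\|g\|$ and $\mathbb E\|g\|\le\sqrt r$.

For each chamber $\Omega$, consider the polyhedron

$$\{v:\ \varepsilon_i(\Omega)\,a_i^Tv\ge t_i\ \text{ for all }i\}.$$

It contains a large multiple of any point of $\Omega$, and it contains no line because the $a_i$ span. It therefore has a vertex $v_\Omega$. At a vertex, $r$ independent constraints are tight, so $v_\Omega$ is pinned. By Lemma 2.5,

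$$\mathbb EN(g)\ \ge\ \sum_\Omega\int_\Omega x^Tv_\Omega\,\varphi(x)\,dx=\sum_\Omega\sum_if_i(\Omega)\,\varepsilon_i(\Omega)\,a_i^Tv_\Omega\ \ge\ \sqrt{2/\pi}\sum_it_i .\tag{9}$$

This proves (7), and (8) follows from (2). Root systems give equality in (8) by Lemma 2.6, since $\mathbb E|a_i^Tg|=\sqrt{2/\pi}$.

Conversely, suppose that all $t_i=1$ and both inequalities in (9) are equalities. By continuity, $N(x)=x^Tv_\Omega$ on $\overline\Omega$. Moreover, $a_i^Tv_\Omega=\varepsilon_i(\Omega)$ whenever $H_i$ contains a facet of $\Omega$.

Let $\Omega$ and $\Omega'$ share a facet in $H_i$. The vector $v_\Omega-v_{\Omega'}$ is orthogonal to that facet, so it is a multiple of $a_i$. Since $a_i^Tv_\Omega=-a_i^Tv_{\Omega'}=\varepsilon_i(\Omega)$, we get

$$v_\Omega-v_{\Omega'}=2\varepsilon_i(\Omega)a_i,\qquad\|v_\Omega\|=\|v_{\Omega'}\| .$$

Any two chambers are joined by a sequence of such crossings. Hence all the $v_\Omega$ lie on one sphere, and $v_\Omega=c+\sum_i\varepsilon_i(\Omega)a_i$ for a fixed vector $c$.

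Now fix a plane $L$, and choose $y\in L^\perp$ with $a_j^Ty\ne0$ for all $j\notin I_L$. For small generic $x\in L$, the chamber containing $y+x$ has

$$v_\Omega=c'+\sum_{j\in I_L}\operatorname{sign}(a_j^Tx)\,a_j ,$$

where $c'$ does not depend on $x$. These points are the vertices of a translate of the convex polygon $\sum_{j\in I_L}[-a_j,a_j]$. That polygon is inscribed in a circle and all its sides have length $2$, so it is regular.

The lines $\mathbb Ra_j$, $j\in I_L$, are therefore equally spaced in $L$, and the reflection in any $H_i$ with $i\in I_L$ permutes them. Every two columns lie in a common plane, so $\{\pm a_i\}$ is a root system. ∎

## 3. Coherence of Overcomplete Matrices

The plank theorems supply the lower bounds in Theorem 1.1. The matching examples are assembled from blocks of rank two.

**Lemma 3.1.** *For every $h\ge2$, there are simple $2\times h$ matrices $R_h$ over $\mathbb R$ and $C_h$ over $\mathbb C$ with $\mu^2(R_h)\le h^2/2$ and $\mu^2(C_h)\le2h$. As $h\to\infty$, they satisfy*

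$$\mu^2(R_h)\sim2h^2/\pi^2,\qquad\mu^2(C_h)\sim\sqrt3\,h/\pi .$$

*Proof.* In rank two, $\mu^2=1/(1-\gamma)$, where $\gamma=\max_{i\ne j}|a_i^*a_j|$. For $R_h$, take $h$ equally spaced lines. Then $1-\gamma=2\sin^2(\pi/2h)$, which gives both claims.

For $C_h$, take $h$ complex lines that minimize $\gamma$. If $a$ is a fixed unit vector and $b$ is a uniformly random unit vector in $\mathbb C^2$, then $|a^*b|^2$ is uniform on $[0,1]$. A union bound thus lets us choose $h$ lines one at a time with $\gamma^2\le1-1/h$. Hence $\mu^2(C_h)=(1+\gamma)/(1-\gamma^2)\le2h$.

Under the Hopf map, lines with $|a^*b|=\cos\theta$ become points of the unit sphere $S^2$ at angular distance $2\theta$. The largest possible minimum distance among $h$ points of $S^2$ is asymptotic to $(8\pi/(\sqrt3h))^{1/2}$ [11]. Therefore $1-\gamma\sim\pi/(\sqrt3h)$. ∎

**Proof of Theorem 1.1:** Take all $t_i=1$. A pinned point $v$ satisfies $\|\mathbf A_B^*v\|\le\sqrt r$ for some basis $B$, so $\rho\le\mu(A)\sqrt r$.

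Theorem 2.1 now gives $n\le r\mu^2(A)$. This covers real matrices too, since they remain simple and have the same coherence over $\mathbb C$. Equality forces the columns to be orthogonal, and orthogonal columns give equality. For real matrices, Theorem 2.4 gives $\sqrt{2/\pi}\,n\le r\mu(A)$.

For part 3, split $\mathbb F^r$ orthogonally into $q=\lfloor r/2\rfloor$ subspaces of dimension two and, if $r$ is odd, one line. Put one column on the line, if there is one, and distribute the remaining columns as evenly as possible among the $q$ blocks. Each block receives between $2$ and $h$ columns, where

$$h=\lceil n/q\rceil\le3n/r+1\le4n/r .$$

Take the columns of each block from $R_h$ or $C_h$. Every basis matrix is block diagonal, so $\mu(A)$ is at most $\mu(R_h)$ or $\mu(C_h)$. The claims follow from Lemma 3.1, since $h\sim2n/r$ when $r$ is even and $n/r\to\infty$. ∎

Unequal widths let us treat columns of unequal lengths. For a matrix $A$ of full row rank, the Dikin–Stewart–Todd measure is $\bar\chi(A)=\max_B\|A_B^{-1}A\|$ (see [3, 7]).

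**Corollary 3.2.** *A simple matrix $A\in\mathbb F^{r\times n}$ of rank $r$ satisfies*

$$n\le r\,\bar\chi(A)\quad\text{if }\mathbb F=\mathbb C,\qquad\qquad n\le(\pi/2)^{1/3}\,r\,\bar\chi(A)^{2/3}\quad\text{if }\mathbb F=\mathbb R .$$

*Both bounds are tight up to absolute constants for all $n\ge r\ge2$.*

*Proof.* Replacing $A$ by $(AA^*)^{-1/2}A$ does not change $\bar\chi$, so assume $AA^*=I$. Then $\bar\chi=\max_B\|A_B^{-1}\|$ and $\sum_i\|A^{(i)}\|^2=r$.

Set $t_i=1/\|A^{(i)}\|$. A pinned point has $\|A_B^*v\|\le\sqrt r$ for some $B$, so $\rho\le\bar\chi\sqrt r$. Since $\sum t_i^{-2}=r$, convexity gives $\sum t_i^2\ge n^2/r$ and $\sum t_i\ge n^{3/2}/r^{1/2}$. Theorems 2.1 and 2.4 yield the two bounds.

The block matrices above have $\|A\|^2\le h$, and hence $\bar\chi(A)\le\mu(A)\sqrt h$. This proves tightness. ∎

Theorem 1.1 limits the analysis in [1], but it does not limit the reconstruction algorithm analyzed there. That algorithm takes the target $Y=U_k\Sigma_k$, where $A_k=U_k\Sigma_kV_k^T$ is the truncated SVD of a real matrix $A$ and $k<r$. At each step it adds to $C$ the column that most reduces $\|Y-CC^+Y\|_F$.

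The following bound is free of $\mu(A)$, as the authors of [1] expected. Its form and proof parallel the analysis of randomly pivoted Cholesky in [12]. Other algorithms are known to need fewer columns [13].

**Proposition 3.3.** *Let $\epsilon>0$ and $\beta_0=\|A_k\|_F^2/\|A-A_k\|_F^2$. The greedy algorithm reaches $\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ within $\lceil k/\epsilon+k\max\{0,\ln(\beta_0/\epsilon)\}\rceil$ steps.*

*Proof.* Scale so that $\|A-A_k\|_F=1$. At a given step, let $R=(I-CC^+)A$. The residual of the target is $Z=RV_k$. Put $\beta=\|Z\|_F^2$. Then $\|R\|_F^2\le\beta+1$, so it suffices to reach $\beta\le\epsilon$.

While $\beta>\epsilon$, the next step decreases $\beta$ by

$$\max_{j:\,R^{(j)}\ne0}\frac{\|Z^TR^{(j)}\|^2}{\|R^{(j)}\|^2}\ \ge\ \frac{\|Z^TR\|_F^2}{\|R\|_F^2}\ \ge\ \frac{\|Z^TZ\|_F^2}{\beta+1}\ \ge\ \frac{\beta^2}{k(\beta+1)} .$$

The function $\psi(\beta)=\ln\beta-1/\beta$ is increasing and concave, with derivative $(\beta+1)/\beta^2$. Each step therefore lowers $\psi(\beta)$ by at least $1/k$, unless it makes $\beta$ zero. Finally, $\psi(\beta_0)-\psi(\epsilon)\le1/\epsilon+\ln(\beta_0/\epsilon)$. ∎

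## 4. Numerical Examples

We compare the lower bounds with configurations whose coherence is known exactly. For an irreducible root system, the Coxeter number is $h=2n/r$, and the Gram matrix of the unit simple roots has least eigenvalue $1-\cos(\pi/h)$ [14], [10, Chapter 3]. No other basis is worse.

**Proposition 4.1.** *If $\{\pm a_i\}$ is an irreducible root system, then $\mu(A)=\big(1-\cos\frac{\pi r}{2n}\big)^{-1/2}$.*

*Proof.* Given a basis $B$ and coefficients $y$, choose a chamber with $\varepsilon_iy_i\ge0$ for all $i\in B$. Let $S$ be its matrix of simple roots, and write $\varepsilon_ia_i=Sc_i$ with $c_i\ge0$ entrywise.

The off-diagonal entries of $S^TS$ are non-positive, so $1=\|Sc_i\|\le\|c_i\|$. Since the vectors $c_i$ are non-negative, $z=\sum_{i\in B}|y_i|c_i$ satisfies $\|z\|\ge\|y\|$. Hence

$$\|\mathbf A_By\|^2=\|Sz\|^2\ge\big(1-\cos(\pi/h)\big)\|y\|^2 .$$

A basis of simple roots attains this bound. ∎

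Table I evaluates this formula. It also lists three complex configurations, obtained from Platonic solids through the Hopf map. Taking orthogonal sums of copies of a configuration changes neither $\mu$ nor $n/r$, so each row represents matrices of arbitrarily large rank.

| Configuration | Field | $r$ | $n$ | $\mu(A)$ | Lower bound | Ratio |
|---|---|---|---|---|---|---|
| $D_4$ | $\mathbb R$ | 4 | 12 | 2.732 | 2.394 | 1.141 |
| $H_3$ | $\mathbb R$ | 3 | 15 | 4.520 | 3.989 | 1.133 |
| $E_8$ | $\mathbb R$ | 8 | 120 | 13.511 | 11.968 | 1.129 |
| Tetrahedron | $\mathbb C$ | 2 | 4 | 1.538 | 1.414 | 1.088 |
| Octahedron | $\mathbb C$ | 2 | 6 | 1.848 | 1.732 | 1.067 |
| Icosahedron | $\mathbb C$ | 2 | 12 | 2.588 | 2.449 | 1.056 |

Table I: Coherence and the lower bounds of Theorem 1.1

## 5. Conclusion

The least coherence of a simple matrix of rank $r\ge2$ with $n$ columns is $\Theta(\sqrt{n/r})$ over $\mathbb C$ and $\Theta(n/r)$ over $\mathbb R$. A guarantee stated in terms of $\mu(A)$ therefore always depends on the redundancy of $A$.

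The two plank inequalities are sharp, but we have not determined the exact minimum of $\mu$. Over $\mathbb C$, the case $r=2$ is already the problem of packing equal caps on a sphere. Over $\mathbb R$, Theorem 2.4 and Proposition 4.1 suggest that every simple matrix satisfies $\mu(A)\ge(1-\cos\frac{\pi r}{2n})^{-1/2}$. We leave this as a conjecture.
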